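# A SHORT PROOF OF THE RATES OF CONVERGENCE IN SEMI-PARAMETRIC MODELLING OF LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

## Summary

Moyeed & Diggle (1994) obtained the asymptotic bias and variance of a partial-residual estimator of $\beta$ in the model $\mathrm E[Y(t)\mid x]=x'\beta+\mu(t)$, fitted to $n$ short series with known covariance structure using a non-random bandwidth $h$. Under their conditions on the smoother and the covariates, we show that both results follow from one elementary bound, applied first to the smoothing bias and then to the smoother matrix itself. As in their theorem, the bias result requires $h\to0$ and $nh\to\infty$, and the variance result also requires $nh^2\to\infty$; the order of the kernel is unrestricted. We also prove their companion results for the backfitting estimator and for $\mu(t)$, using a mild condition on the kernel or the design to bound the backfitting variance. An example shows that two of the published bias formulae need a remainder term in degenerate cases.

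*Key words:* Backfitting; generalized least squares; kernel regression; longitudinal data; partial residuals; semi-parametric regression.

## 1. Introduction

In a longitudinal study, each of many units supplies a few correlated measurements. A convenient model for their mean adds a linear effect of covariates to an unspecified smooth time trend. Zeger & Diggle (1994) fitted this model by backfitting with a kernel smoother. Moyeed & Diggle (1994), referred to below as MD, analysed that procedure and proposed a modification based on partial residuals. Their main result, Theorem 3 of their paper, says that the modification reduces the leading bias in the regression coefficients from order $h^\nu$ to order $h^{2\nu}$, where $\nu$ is the order of the kernel, and that the asymptotic variance is free of the time trend in the covariates.

For independent errors, the bias problem was identified by Rice (1986), and the partial-residual estimator is due to Speckman (1988) and Robinson (1988). The principle that its error involves a product of two smoothing errors also underlies Donald & Newey (1994) and Chernozhukov *et al.* (2018). Later treatments of correlated errors include Hu *et al.* (2004), who compare backfitting with profiling for clustered data, and Ghement (2005), who studies local linear backfitting for stationary errors.

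The laborious part of MD's theorem is the variance. The middle factor of their sandwich formula has 36 terms when multiplied out. They group these into four quadratic forms and bound the forms separately, partly by analogy with an earlier theorem.

In this paper we avoid that expansion. Let $K$ be the smoother matrix, and let $P$ be the matrix that performs generalized least squares on the residualized covariates. The estimator is $(P-PK)y$. The variance of $Py$ is known exactly, so we need only show that $PK$ is small. Now $P$ nearly annihilates every non-random matrix (Lemma 1). Applied to $K$, this fact gives the variance, and applied to the smoothing bias it gives the bias. The assumptions and the bias calculation are essentially those of Speckman and MD. The simplification, which we have not found elsewhere, is that the same calculation also gives the variance.

Sections 2 and 3 describe the model and the estimators. Section 4 states the results, together with an example showing that MD's equations (28) and (30) need qualification in degenerate cases. Section 5 is a short discussion. The proofs are in the Appendix, whose first two entries form the complete proof of the main theorem.

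## 2. The Model

Unit $i$ $(i=1,\dots,n)$ is measured at non-random times $t_{ij}\in[0,1]$ $(j=1,\dots,m_i)$, where $m_i\le m$ for a fixed $m$. The responses are

$$y_{ij}=x_{ij}'\beta+\mu(t_{ij})+w_i(t_{ij})+z_{ij},\tag{1}$$

with $\beta\in\mathbb R^p$. The $w_i$ are independent copies of a zero-mean stationary process with variance $\sigma_w^2$. The $z_{ij}$ are independent zero-mean measurement errors with variance $\sigma_z^2>0$, independent of the $w_i$.

Stack the $N=\sum m_i$ observations and relabel the times $t_1,\dots,t_N$. Following MD, we write

$$y=X\beta+\mu+\epsilon,\qquad X=g+\eta.\tag{2}$$

The columns of the $N\times p$ matrix $g$ hold the values at the observation times of fixed functions with $\nu\ge1$ continuous derivatives on $[0,1]$. The rows of $\eta$ are independent and identically distributed, with mean zero and finite mean squared length $\tau$, and are independent of $\epsilon$.

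The matrix $V=\operatorname{var}(\epsilon)$ is taken as known. It is block diagonal, and its eigenvalues lie in $[\sigma_z^2,\ \sigma_z^2+m\sigma_w^2]$.

## 3. Semi-parametric Regression

### 3.1. The Backfitting Estimator

Let $\kappa$ be a kernel of order $\nu$ supported on $[-1,1]$. The Nadaraya–Watson weight vector $k(t)$ has entries proportional to $\kappa\{(t-t_j)/h\}$ and summing to one. Let $K$ have $i$th row $k(t_i)'$, put $S=I-K$, and use a tilde for multiplication by $S$, so that $\tilde X=SX$, $\tilde\mu=S\mu$, and so on.

The Zeger–Diggle estimator is $\hat\beta_{ZD}=WRy$, where $R=X'V^{-1}S$ and $W=(X'V^{-1}\tilde X)^{-1}$. As in MD, every bias and variance is conditional on $X$. Thus

$$\operatorname{bias}(\hat\beta_{ZD})=WX'V^{-1}\tilde\mu,\qquad \operatorname{var}(\hat\beta_{ZD})=WRVR'W'.\tag{3}$$

Any estimator $\hat\beta$ yields the trend estimator $\hat\mu(t)=k(t)'(y-X\hat\beta)$, to which we attach the same subscript. If $\hat\mu_0(t)$ denotes the version that uses the true $\beta$, then

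$$\hat\mu(t)=\hat\mu_0(t)-k(t)'X(\hat\beta-\beta).\tag{4}$$

### 3.2. The Modified Estimator

MD's modified estimator is $\hat\beta_{\rm mod}=P\tilde y$, where

$$P=\widetilde W\tilde X'V^{-1},\qquad \widetilde W=(\tilde X'V^{-1}\tilde X)^{-1}.$$

The usual identities of generalized least squares hold:

$$P\tilde X=I,\qquad PVP'=\widetilde W.\tag{5}$$

The first gives $\hat\beta_{\rm mod}=\beta+P\tilde\mu+(P-PK)\epsilon$, and so

$$\operatorname{bias}(\hat\beta_{\rm mod})=P\tilde\mu,\qquad \operatorname{var}(\hat\beta_{\rm mod})=(P-PK)V(P-PK)'.\tag{6}$$

## 4. Asymptotic Behaviour

### 4.1. Assumptions

We use the Euclidean norm $\|A\|=\{\operatorname{tr}(A'A)\}^{1/2}$ for both vectors and matrices, and order symbols for matrices refer to this norm. It satisfies $\|AB\|\le\|A\|\,\|B\|$, and multiplication by $V^{\pm1}$ or $V^{\pm1/2}$ changes it by at most a constant factor. For matrices with $p$ columns it is equivalent to the spectral norm used by MD.

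Throughout, $n\to\infty$, $h\to0$ and $nh\to\infty$, and we assume that

(a) $\|K\|^2=\operatorname{tr}(K'K)=O(h^{-1})$;

(b) $\|\tilde\mu\|=O(N^{1/2}h^\nu)$;

(c) $\|\tilde g\|=O(N^{1/2}h^\nu)$;

(d) $N^{-1}\eta'V^{-1}\eta\to\Sigma_V$ in probability, with $\Sigma_V$ positive definite.

These are MD's assumptions (a), (b), (c) and (f). Since $n\le N\le mn$, we may interchange $n$ and $N$ in conditions on rates. The inverses $W$ and $\widetilde W$ will be seen to exist with probability tending to one.

For the results on $\hat\mu(t)$ at a fixed $t$, we add the pointwise conditions that MD use for that purpose:

(e) $\|k(t)\|^2=O\{(Nh)^{-1}\}$, $k(t)'g=O(1)$ and $\operatorname{bias}[\hat\mu_0(t)]=O(h^\nu)$, and the empirical distribution of the times converges weakly to a distribution with a density.

Apart from (d), the only probabilistic fact needed about $\eta$ is the following. Because its rows are uncorrelated with mean zero, any non-random matrix $B$ with $N$ rows satisfies $\mathrm E\|B'\eta\|^2=\tau\|B\|^2$. By Markov's inequality,

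$$\|B'\eta\|=O_p(\|B\|).\tag{7}$$

### 4.2. Theorems

We begin with the modified estimator. Put $r=h^\nu+(Nh)^{-1/2}$, so that $r\to0$.

**Lemma 1.** *Under* (a), (c) *and* (d), $N\widetilde W\to\Sigma_V^{-1}$ *in probability. Moreover, for any sequence of non-random matrices $B$ with $N$ rows and any number of columns,*

$$PB=\widetilde W\tilde g'V^{-1}B+O_p(N^{-1}h^{-1/2}\|B\|)=O_p(N^{-1/2}r\|B\|).\tag{8}$$

The main theorem, which corresponds to MD's Theorem 3, comes from the choices $B=\tilde\mu$ and $B=K$.

**Theorem 1.** *Under* (a)–(d),

$$\operatorname{bias}(\hat\beta_{\rm mod})=\{\Sigma_V^{-1}+o_p(1)\}N^{-1}\tilde g'V^{-1}\tilde\mu+O_p\{h^\nu(Nh)^{-1/2}\},\tag{9}$$

*where*

$$\|N^{-1}\tilde g'V^{-1}\tilde\mu\|\le\|N^{-1/2}V^{-1}\tilde g\|\,O(h^\nu)=O(h^{2\nu}).\tag{10}$$

*If also $nh^2\to\infty$, then*

$$\operatorname{var}(\hat\beta_{\rm mod})=N^{-1}\Sigma_V^{-1}+o_p(N^{-1}).\tag{11}$$

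MD state (11) only for $\nu=2$. They express the bias through the matrix $g^{(\nu)}$ of $\nu$th derivatives, by assuming further that each entry of $\tilde g$ has the uniform expansion

$$\tilde g_{il}=h^\nu a(t_i)g^{(\nu)}_{il}+o(h^\nu),\tag{12}$$

with $a(\cdot)$ bounded. Substituting (12) into (10), and using the eigenvalue bounds on $V$, turns (9) into

$$\operatorname{bias}(\hat\beta_{\rm mod})=\Sigma_V^{-1}\|N^{-1/2}V^{-1}g^{(\nu)}\|\,O_p(h^{2\nu})+O_p\{h^\nu(Nh)^{-1/2}\}+o_p(h^{2\nu}).\tag{13}$$

Without its last term, this is their equation (28). That term is absent if $\tilde g=0$. It is absorbed by the first term whenever $g^{(\nu)}$ is not identically zero on the support of the limiting distribution of the times, because $N^{-1}\|g^{(\nu)}\|^2$ then has a positive limit. In the remaining case it cannot in general be omitted, as Section 4.3 shows.

The next result corresponds to MD's Theorem 1. Define the non-random matrices $D=S'V^{-1}g$ and $G=N^{-1}D'VD$.

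**Theorem 2.** *Under* (a)–(d),

$$\operatorname{bias}(\hat\beta_{ZD})=\Sigma_V^{-1}\|N^{-1/2}V^{-1}g\|\,O_p(h^\nu)+O_p(N^{-1/2}h^\nu),\tag{14}$$

$$\operatorname{var}(\hat\beta_{ZD})=N^{-1}\Sigma_V^{-1}(\Sigma_V+G)\Sigma_V^{-1}+o_p\{N^{-1}(1+\|G\|)\}.\tag{15}$$

When $G=O(1)$, equation (15) is MD's equation (24). They assert this bound on $G$ for second-order kernels without giving a proof. We prove it under either of two conditions, and do not claim it otherwise. The first covers the usual second-order kernels with any design, and the second covers kernels of any order with a regular design.

**Lemma 2.** *Under* (a), $G=O(1)$ *if either*

(i) *$\kappa$ is non-negative, bounded, and bounded away from zero near the origin; or*

(ii) *the largest number of observation times in an interval of length $2h$ is $O(Nh)$.*

Condition (i) also allows a weaker bandwidth requirement in the main theorem.

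**Corollary.** *Under* (a)–(d) *and* (i), *equation* (11) *holds without the condition $nh^2\to\infty$.*

The last theorem corresponds to MD's Theorems 2 and 4.

**Theorem 3.** *Under* (a)–(e),

$$\operatorname{bias}[\hat\mu_{ZD}(t)]=\operatorname{bias}[\hat\mu_0(t)]-k(t)'X\operatorname{bias}(\hat\beta_{ZD})=O_p(h^\nu),\tag{16}$$

$$\operatorname{bias}[\hat\mu_{\rm mod}(t)]=\operatorname{bias}[\hat\mu_0(t)]+o_p(h^\nu)=O_p(h^\nu).\tag{17}$$

*Furthermore,*

$$\operatorname{var}[\hat\mu(t)]=\operatorname{var}[\hat\mu_0(t)]\{1+o_p(1)\}=O_p\{(Nh)^{-1}\}\tag{18}$$

*holds for $\hat\mu_{ZD}$ if $G=O(1)$, and for $\hat\mu_{\rm mod}$ if $nh^2\to\infty$.*

MD's equation (30) writes (17) as $\operatorname{bias}[\hat\mu_0(t)]\{1+o(1)\}$. That form follows from (17) when $\operatorname{bias}[\hat\mu_0(t)]$ has exact order $h^\nu$, and can fail otherwise.

### 4.3. An Example

The following example shows that the qualifications attached to (13) and (17) are needed. It also shows that (b) and (c) must be assumed, since they do not follow from the order of the kernel and the existence of a limiting density.

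Take $p=1$, $m_i=1$, $V=I$, standard normal $\eta$, and $g(t)=\mu(t)=t$. Use the uniform kernel, so that $\nu=2$. For an odd integer $J\to\infty$, let $h=1/(2J)$ and $N=2J^{10}$. Place $J^9$ observations at each of the points

$$(j-\tfrac12)/J\pm\delta\qquad(j=1,\dots,J),$$

where $h^3\le\delta\le h/4$. The limiting density is uniform.

Here $K$ is the orthogonal projection that averages within each of the $J$ groups. Hence $\|K\|^2=J$, and $\tilde g=\tilde\mu$ has entries $\pm\delta$. By (7), $\|\tilde X-\eta\|=o_p(N^{1/2})$ and $\eta'\tilde\mu=O_p(N^{1/2}\delta)$, so

$$\operatorname{bias}(\hat\beta_{\rm mod})=\frac{N\delta^2+\eta'\tilde\mu}{\tilde X'\tilde X}=\delta^2\{1+o_p(1)\}.$$

If $\delta=h/4$, then (b) and (c) fail, and the bias has order $h^2$ rather than $h^4$.

If $\delta=h^3$, then (a)–(d) and (12) hold, with $g^{(2)}=0$. The bias is asymptotic to $h^6$, whereas (13) without its last term would make it $O_p(h^{13/2})$. At $t=\frac12$, which is the centre of a group, (e) holds and $\hat\mu_0(t)$ is exactly unbiased. Yet by (4) the bias of $\hat\mu_{\rm mod}(t)$ is asymptotic to $-h^6/2$.

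## 5. Discussion

The proof of Theorem 1 explains the two bandwidth conditions. The condition $nh\to\infty$ makes the residualized covariates close to $\eta$. The condition $nh^2\to\infty$ makes $PK$, which has order at most $N^{-1/2}rh^{-1/2}$, negligible beside $P$, which has order $N^{-1/2}$.

That proof uses neither the kernel form of $K$ nor the block structure of $V$. It therefore applies to any non-random linear smoother and any covariance matrix with eigenvalues bounded away from zero and infinity, provided that (a)–(d) hold. Like MD's theory, it does not cover an estimated $V$, a bandwidth chosen from the data, or covariates that are constant within units.

## Appendix: Proofs of Theorems

**Proof of Lemma 1.** By (a), (c) and (7),

$$\|\tilde X-\eta\|=\|\tilde g-K\eta\|=O_p(N^{1/2}h^\nu+h^{-1/2})=o_p(N^{1/2}).\tag{A1}$$

Since $\|\eta\|=O_p(N^{1/2})$, replacing $\eta$ by $\tilde X$ changes $N^{-1}\eta'V^{-1}\eta$ by $o_p(1)$. Thus (d) gives $N\widetilde W\to\Sigma_V^{-1}$.

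Next, $\tilde X=\tilde g+S\eta$ gives

$$PB=\widetilde W\tilde g'V^{-1}B+\widetilde W\eta'(S'V^{-1}B).\tag{A2}$$

The matrix in parentheses is non-random, with norm at most $(1+\|K\|)\|V^{-1}B\|=O(h^{-1/2}\|B\|)$. The first equality in (8) now follows from (7), and the second from (c). ∎

**Proof of Theorem 1.** Take $B=\tilde\mu$ in (8). With (6) and (b) this gives (9), and (10) is the Cauchy–Schwarz inequality together with (b) and (c).

Take $B=K$ in (8). By (a), and because $nh^2\to\infty$,

$$\|PK\|=N^{-1/2}\,O_p\{h^{\nu-1/2}+(Nh^2)^{-1/2}\}=o_p(N^{-1/2}).$$

By (5), $PVP'=\widetilde W=N^{-1}\Sigma_V^{-1}+o_p(N^{-1})$, so $\|P\|=O_p(N^{-1/2})$. Replacing $P$ by $P-PK$ therefore changes $PVP'$ by $o_p(N^{-1})$. In view of (6), this is (11). ∎

**Proof of Theorem 2.** We have $\|X\|=O_p(N^{1/2})$ and, by (7), $g'V^{-1}\eta=O_p(N^{1/2})$. Hence (A1) and (d) give

$$N^{-1}X'V^{-1}\tilde X=N^{-1}(g+\eta)'V^{-1}\eta+o_p(1)=\Sigma_V+o_p(1),$$

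so that $NW\to\Sigma_V^{-1}$. Again by (7),

$$X'V^{-1}\tilde\mu=g'V^{-1}\tilde\mu+O_p(\|\tilde\mu\|).$$

Equation (14) follows from (3), (b) and the Cauchy–Schwarz inequality.

For the variance, put $F=D+V^{-1}\eta$. By (7) and (a),

$$R'-F=-K'V^{-1}\eta=O_p(h^{-1/2})=o_p(N^{1/2}).$$

Since $\|D\|^2=O(N\|G\|)$, we have $\|F\|^2=O_p\{N(1+\|G\|)\}$, and so $RVR'=F'VF+o_p\{N(1+\|G\|)\}$. Finally,

$$F'VF=NG+\eta'V^{-1}\eta+D'\eta+\eta'D=N(G+\Sigma_V)+o_p\{N(1+\|G\|)\},$$

because $D'\eta=O_p(\|D\|)$. Substitution in (3) gives (15). ∎

**Proof of Lemma 2.** Let $u$ be a column of $V^{-1}g$. Its entries are uniformly bounded, because those of $g$ are bounded and $V^{-1}$ has blocks of bounded size and norm. It suffices to show that $\|K'u\|^2=O(N)$.

Under (ii), each column of $K$ has $O(Nh)$ non-zero entries. The Cauchy–Schwarz inequality and (a) give $\|K'u\|^2=O(Nh)\|K\|^2=O(N)$.

Under (i), we use a covering argument of the kind found in Devroye & Wagner (1980) and Spiegelman & Sacks (1980). Suppose that $0\le\kappa\le C$ everywhere and $\kappa\ge c>0$ on $[-\ell,\ell]$. Divide the line into cells of length $\ell h$. If a cell contains $q$ observation times, every entry in the corresponding $q$ rows of $K$ is at most $C/(cq)$. These rows therefore contribute at most $C/c$ to any column sum. At most $2/\ell+2$ cells contribute to a given column, so the column sums are bounded by a constant $C_1$. Hence the entries of $K'u$ are uniformly bounded. ∎

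**Proof of the Corollary.** The rows of $K$ are probability vectors and its column sums are at most $C_1$. By Jensen's inequality, for every vector $v$,

$$\|Kv\|^2\le\sum_{i,j}K_{ij}v_j^2\le C_1\|v\|^2.$$

Thus $K$ and $S$ have bounded spectral norms. With $B=K$, equations (A2) and (7) then give

$$\|PK\|=O_p\{N^{-1}(\|\tilde g\|+\|K\|)\}=O_p(N^{-1/2}r)=o_p(N^{-1/2}).$$

The rest of the proof of (11) is unchanged. ∎

**Proof of Theorem 3.** Write $k=k(t)$. By (e) and (7), $k'X=k'g+k'\eta=O_p(1)$. Taking conditional expectations in (4), and using (14) and (9)–(10), gives (16) and (17).

In each case of (18) we have $\operatorname{var}(\hat\beta)=O_p(N^{-1})$. By (4) and the triangle inequality, the standard deviations of $\hat\mu(t)$ and $\hat\mu_0(t)$ therefore differ by $O_p(N^{-1/2})$.

Let $N_t$ be the number of observation times within $h$ of $t$. Then $N_t=o(N)$, because the limiting distribution has no atoms. The entries of $k$ sum to one and at most $N_t$ of them are non-zero, so

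$$\operatorname{var}[\hat\mu_0(t)]=k'Vk\ge\sigma_z^2\|k\|^2\ge\sigma_z^2/N_t.$$

Thus $N\operatorname{var}[\hat\mu_0(t)]\to\infty$, and the ratio of the two standard deviations tends to one in probability. Lastly, $k'Vk=O\{(Nh)^{-1}\}$ by (e). ∎
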